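# How Many Latent Dimensions Can Collapse under an Inverse Lipschitz Constraint on the Decoder?

Claude

*Autonomous unpublished manuscript*

## Abstract

An inverse Lipschitz decoder keeps the posterior of a variational autoencoder (VAE) away from the prior as a whole. We ask whether it also keeps each latent direction in use. For Gaussian VAEs with latent dimension $l$ and inverse Lipschitz constant $L$, we determine, up to an additive constant, the least information per dimension that an observation can carry about a latent subspace. If the decoder is one Brenier map, order $l/L^4$ dimensions can collapse together, and no more. Consequently, $L$ of order $l^{1/4}$ is necessary and sufficient to guarantee that every unit is active. If the decoder is a composition of two Brenier maps, the answers become $l/L^2$ and $l^{1/2}$, the same as for arbitrary inverse Lipschitz maps of $\mathbb R^l$. The fourth-root guarantee comes from an estimate for optimal transport along the heat flow, and it holds for every smooth strongly log-concave prior.

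## 1 Introduction

### 1.1 Background and Organization

Posterior collapse is often partial: some latent coordinates respond to the data while others keep their prior distribution. For this reason, experiments report the proportion of active units alongside the Kullback–Leibler (KL) divergence.

Kinoshita et al. (2023) proposed to control collapse with a decoder $f$ satisfying $|f(z)-f(z')|\ge L|z-z'|$. Their model, IL-LIDVAE, is built from gradients of strongly convex functions, called Brenier maps. It uses one map when the latent and output dimensions agree, and two otherwise. They proved a lower bound on the relative Fisher divergence between the full prior and the full posterior.

The constraint holds in every direction, so one might expect it to protect every direction. For a linear decoder with unit Gaussian prior and noise it does: each direction carries at least $\frac12\log(1+L^2)$ nats. We study the nonlinear case. *How many latent dimensions can still collapse, and how large must $L$ be before none can?*

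### 1.2 Contributions

- We prove that a Brenier decoder allows every latent coordinate to be estimated to accuracy $O(l^{1/4}/L)$, and we give a corresponding bound for subspaces. Inverse Lipschitzness alone gives only $l^{1/2}/L$.
- We construct smooth decoders that match our subspace bounds, without logarithmic losses. In particular, no value of $L$ protects every unit in all dimensions.
- We show that a second Brenier map removes the entire benefit of convexity. The two forms of IL-LIDVAE therefore obey different laws.

### 1.3 Related Works

Wang et al. (2021) introduced Brenier decoders to exclude exact collapse, and Kinoshita et al. (2023) made their approach quantitative. Song et al. (2025) bounded the total KL divergence for locally bi-Lipschitz decoders under a Laplace approximation. The entropic Kneser–Poulsen theorem of Aishwarya and Li (2024) implies that, for Gaussian prior and noise, an $L$-inverse Lipschitz decoder transmits at least $\frac l2\log(1+L^2)$ nats in total. These results concern the whole latent vector. Collapse of individual coordinates was studied by Lucas et al. (2019), with an exact analysis for linear VAEs. We know of no earlier sharp bound for subspaces under an inverse Lipschitz constraint.

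Our guarantee builds on the Monge–Ampère computations of Caffarelli (2000) and Kolesnikov (2013). Kolesnikov bounds the Jacobian of a Brenier map by Fisher information. That bound does not see $L$, and Lemma A.1 supplies one that does. Lemma A.2 uses the remainder term in his generalized Talagrand inequality. We also use a Fenchel-gap argument from the stability theory of optimal maps (Gigli, 2011) and Föllmer's entropy formula (Lehec, 2013). The recent stability theorem of Letrouit and Manole (2026) for Brenier potentials is close in spirit, but we do not use it.

Our constructions borrow soft covering (Wyner, 1975; Han and Verdú, 1993), the Gumbel-max trick (Papandreou and Yuille, 2011) and random hashing (Impagliazzo et al., 1989).

**Organization.** Section 2 defines partial collapse, Section 3 states the results, and Section 4 describes the extremal decoders. Proofs are in Appendix A.

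**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert–Schmidt norm, and $\|\cdot\|_2$ for the $L^2$ norm. Entropy $H$, differential entropy $h$, mutual information $I$ and KL divergence $D$ are in nats. The standard Gaussian density is $\varphi$. Positive constants $c,C$ are universal and may change between lines.

## 2 Preliminaries

### 2.1 Variational Autoencoders

We consider the model

$$Z\sim p\ \text{ on }\mathbb R^l,\qquad X=f(Z)+W,\qquad W\sim N(0,I_t),\tag{1}$$

with $W$ independent of $Z$. For noise variance $\sigma^2$, replace $L$ by $L/\sigma$ throughout. Like Wang et al. and Kinoshita et al., we study the exact posterior. Averages over $X$ are taken under (1).

### 2.2 Posterior Collapse

Let $Z_E$ be the orthogonal projection of $Z$ on a subspace $E$.

**Definition 2.1 (collapsed subspace).** The subspace $E$ is *$\epsilon$-collapsed* if

$$I(Z_E;X)=\mathbb E\,D\big(p(z_E\mid X)\,\|\,p(z_E)\big)\le\epsilon\dim E .$$

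**Definition 2.2 (activity; Burda et al., 2016).** The *activity* of a unit vector $e$ is $\operatorname{Act}(e)=\operatorname{Var}\mathbb E[\langle e,Z\rangle\mid X]$. A coordinate is *inactive* if its activity is below $0.01$.

For the standard Gaussian prior, the maximum entropy property of Gaussians gives $1-\operatorname{Act}(e)\ge e^{-2I(\langle e,Z\rangle;X)}$. Hence

$$\operatorname{Act}(e)\le2I(\langle e,Z\rangle;X).\tag{2}$$

## 3 Theoretical Analysis

### 3.1 Assumptions and Problem Setting

**Assumption 3.1.** The decoder satisfies $\mathbb E|f(Z)|^2<\infty$ and belongs to one of two classes.

- $\mathcal F_1(L)$: here $t=l$ and $f=\nabla\phi$, where $\phi$ is differentiable and $L$-strongly convex.
- $\mathcal F_2(L)$: here $t\ge l$ and $f(z)=f^{(2)}(B^\top f^{(1)}(z))$, where $B=(I_l\ \ 0)$. Each $f^{(i)}$ is the gradient of a differentiable $L_i$-strongly convex function, and $L_1L_2=L$.

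For $p=N(0,I_l)$ and $k=1,2$, define

$$\mathcal I_k(L,l,d)=\inf\Big\{\tfrac1dI(Z_E;X):\ f\in\mathcal F_k(L),\ \dim E=d\Big\}.$$

### 3.2 Theoretical Guarantee

**Theorem 3.2.** *Let $L\ge1$ and $1\le d\le l$, and put*

$$\lambda_1=L(d/l)^{1/4},\qquad\lambda_2=L(d/l)^{1/2}.$$

*For $k=1,2$,*

$$\log\frac{\lambda_k}{16}\ \le\ \mathcal I_k(L,l,d)\ \le\ \log(1+\lambda_k)+C\min\{1,\lambda_k^{1/6}\}.$$

*The upper bound is met by a smooth decoder and a coordinate subspace. For $k=2$, both bounds hold for every $t\ge l$ and every factorization $L=L_1L_2$. The lower bound for $k=2$ also holds for all $L$-inverse Lipschitz maps $\mathbb R^l\to\mathbb R^l$.*

See Appendix A.7 for the proof. The upper bound tends to zero with $\lambda_k$, so the theorem locates the onset of collapse.

**Corollary 3.3.** *Let $p=N(0,I_l)$ and $L\ge1$.*

1. *For $0<\epsilon\le1$, the largest dimension of an $\epsilon$-collapsed subspace over $\mathcal F_1(L)$ lies between $\lfloor c_\epsilon l/L^4\rfloor$ and $Cl/L^4$, where $c_\epsilon>0$ depends only on $\epsilon$. For $\mathcal F_2(L)$, replace $L^4$ by $L^2$.*
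2. *If $L\ge100\,l^{1/4}$, every decoder in $\mathcal F_1(L)$ has activity at least $1/4$ in every direction. If $L\le c\,l^{1/4}$, some decoder in $\mathcal F_1(L)$ has an inactive unit. For $\mathcal F_2(L)$, replace $l^{1/4}$ by $l^{1/2}$.*

**General Case.** The guarantee for one Brenier map does not need a Gaussian prior.

**Theorem 3.4.** *Let $p=e^{-V}$, where $V$ is smooth and $\nabla^2V\succeq\alpha I$ for some $\alpha>0$. Let $L>0$ and $f\in\mathcal F_1(L)$. Every $d$-dimensional subspace $E$ satisfies*

$$h(Z_E\mid X)\le d\log\frac{62\,(l/d)^{1/4}}{L}.$$

*For every unit vector $e$, the posterior median $m(X)$ of $\langle e,Z\rangle$ satisfies*

$$\mathbb E|\langle e,Z\rangle-m(X)|\le12\,l^{1/4}/L.$$

The constants do not depend on $V$ or $\alpha$. The theorem follows from the next statement, which says that a variable hidden from the observation cannot move the latent mean far.

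**Proposition 3.5.** *Under the assumptions of Theorem 3.4, let $S$ be a finite-valued function of $(Z,W)$ that is independent of $X$. Then*

$$\mathbb E\big|\mathbb E[Z\mid S]-\mathbb EZ\big|^2\le\frac{13\sqrt{l\,H(S)}+169\,H(S)}{L^2}.$$

See Appendices A.1 and A.2 for the proofs. The factor $\sqrt l$, in place of $l$, produces the fourth root.

### 3.3 Discussion

For a standard Gaussian prior and $f\in\mathcal F_1(L)$, the theorem of Kinoshita et al. bounds the Fisher divergence below by $L^2\mathbb E|x-f(Z)|^2\ge L^4l$ at every $x$. Theorem 3.2 shows that this is compatible with the collapse of a positive fraction of the latent dimensions.

Better likelihood optimization cannot always remove this collapse. In $\mathcal F_1(L)$, the law of $X$ determines the law of $f(Z)$, and hence $f$ by Brenier's uniqueness theorem. On data generated by our one-map example, that example is therefore the unique population maximum likelihood decoder in the class.

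Kinoshita et al. (Section 4.3) suggest replacing Brenier maps by general networks that are encouraged to be inverse Lipschitz. Even if the constraint were enforced exactly, this would raise the required $L$ from order $l^{1/4}$ to at least order $l^{1/2}$.

Our results have limits. The likelihood is Gaussian with fixed variance, and the constants are far from practical. The examples use at least exponentially many pieces, and we do not claim that training finds them. Finally, Corollary 3.3(1) counts dimensions that collapse jointly. For individually inactive units, we locate their first appearance but do not determine their largest number.

## 4 Construction

We split the latent coordinates into $d$ blocks. In each block, $m\approx l/d$ auxiliary coordinates $z'$ conceal one coordinate $z_0$. In this section the prior is standard Gaussian and $L\ge1$. Potentials may have corners, which are smoothed in Appendix A.7.

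### 4.1 Masking a Coordinate

Let $\mathcal U_M$ be the set of midpoints of $M$ equal subintervals of $[-1,1]$. A hidden, nearly uniform element of $\mathcal U_M$ acts as additional noise.

**Lemma 4.1.** *Let $r>0$, let $U$ take values in $\mathcal U_M$, and let $X'$ be a random vector. Let $Z_0,W_0$ be standard Gaussians, with $W_0$ independent of $(Z_0,U,X')$. Put*

$$X_0=2LZ_0+Lr\cos(Z_0/r)\,U+W_0.$$

*Then*

$$\begin{aligned}I(Z_0;X_0,X')\le{}&I(Z_0;X')+\big[\log M-H(U\mid Z_0,X')\big]+\frac{Lr}M\\&+\log(1+1/r)+C\min\{1,r^{-1/2}\}.\end{aligned}$$

### 4.2 One Brenier Map

The binary digits of $U$ will record which of two potentials is larger. We need potentials whose values differ greatly but whose noisy gradients do not reveal the larger one.

**Lemma 4.2 (hidden bit).** *There is a universal $\eta_0\in(0,1)$ with the following property. Let $0<\eta\le\eta_0$ and $k\ge\eta^{-2}$, and let $Z,W$ be independent standard Gaussians in $\mathbb R^k$. There are $L$-strongly convex functions $\phi_\pm$, with gradients of at most linear growth, such that for $\kappa=\operatorname{sign}(\phi_+-\phi_-)(Z)$:*

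(a) *$\mathbb P\big(|\phi_+-\phi_-|(Z)\le\eta^3\sqrt k/L\big)\le C\eta$;*

(b) *no function of $\nabla\phi_\kappa(Z)+W$ equals $\kappa$ with probability above $\frac12+C\eta$.*

A mask of amplitude $Lr$ changes the potential by $Lr^2$. By (a), the bit tolerates changes of order $\sqrt m/L$. This allows $r$ of order $m^{1/4}/L$.

**Proposition 4.3.** *For $m\ge m_0$, a universal constant, there is an $L$-strongly convex $\phi$ on $\mathbb R^{1+m}$ such that $f=\nabla\phi$ satisfies*

$$I(Z_0;X)\le\log(1+\lambda)+C\min\{1,\lambda^{1/6}\},\qquad\lambda=L/m^{1/4}.$$

### 4.3 Two Brenier Maps

With two maps, the first can open gaps of width about $\sqrt m/L$ between cells. The second reads a hidden label from each cell and uses it as the mask.

**Proposition 4.4.** *For $m\ge1$ and $L_1L_2=L$, there are $L_i$-strongly convex potentials on $\mathbb R^{1+m}$ whose composed gradients satisfy the bound of Proposition 4.3 with $\lambda=L/m^{1/2}$.*

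## 5 Conclusion

The protection that an inverse Lipschitz constraint gives to a $d$-dimensional latent subspace depends on the ratio $d/l$ and on the architecture. The effective constant is $L(d/l)^{1/4}$ for one Brenier map and $L(d/l)^{1/2}$ for two, and both laws are sharp. It remains open whether they persist for decoders of polynomial size.

## A Proof of Theorems and Propositions

### A.1 Proof of Proposition 3.5

Call a probability measure *$\tau$-smoothed* if it is the convolution of $N(0,\tau I)$ with a measure of finite second moment. Its density $\nu=e^{-Q}$ is smooth and positive, and $\nabla^2Q\preceq I/\tau$. Let $T=\nabla u$ be the Brenier map from $\nu$ to $p$, and put $A=\nabla^2u$. We use three known results.

- The Brenier map between smooth positive densities on $\mathbb R^l$ is a smooth diffeomorphism (Cordero-Erausquin and Figalli, 2019).
- If $\nabla^2Q\preceq I/\tau$ and $\nabla^2V\succeq\alpha I$, then $A\preceq(\alpha\tau)^{-1/2}I$ (Caffarelli, 2000; Kolesnikov, 2013, Section 6). We need only that $A$ is bounded.
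- Let $\xi$ have finite divergence from $N(0,I)$, let $G$ be an independent standard Gaussian, and put $\xi_s=s\xi+\sqrt{s(1-s)}\,G$. Föllmer's formula (Lehec, 2013) states that

$$\frac12\int_0^1\mathbb E\Big|\frac{\mathbb E[\xi\mid\xi_s]-\xi_s}{1-s}\Big|^2ds=D\big(\operatorname{law}(\xi)\,\|\,N(0,I)\big).\tag{3}$$

Define

$$\mathcal Lw=\operatorname{tr}(A^{-1}\nabla^2w)-\langle\nabla V(T),\nabla w\rangle.$$

We have $\nu A^{-1}=e^{-V(T)}\operatorname{cof}A$, and the cofactor matrix is divergence-free. Thus $\mathcal Lw=\nu^{-1}\operatorname{div}(\nu A^{-1}\nabla w)$.

Fix a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ near the origin. The cutoff $\chi_R=\chi(T/R)$ has compact support, and $|A^{-1}\nabla\chi_R|=O(1/R)$ uniformly.

**Lemma A.1.** *If $\nu$ is $\tau$-smoothed and $g:\mathbb R^l\to\mathbb R^l$ is $1/L$-Lipschitz, then in $L^2(\nu)$,*

$$\|A\|_2\le\frac{\sqrt l}L+\frac2{\sqrt{3\tau}}\|T-g\|_2.$$

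*Proof.* Differentiate $\log\det A=V(T)-Q$ twice. With subscripts denoting derivatives, this gives

$$\mathcal Lu_{ij}=\operatorname{tr}(A^{-1}A_iA^{-1}A_j)+(A\nabla^2V(T)A)_{ij}-Q_{ij}.$$

Put $F=\frac13\operatorname{tr}A^3$. At a given point, choose coordinates in which $A=\operatorname{diag}(a_i)$. Then

$$\mathcal LF=\sum_{i,j,k}\Big(\frac{a_i^2}{a_ja_k}+2\frac{a_i}{a_k}\Big)u_{ijk}^2+\operatorname{tr}(A^4\nabla^2V(T))-\operatorname{tr}(A^2\nabla^2Q).$$

Average over permutations of $(i,j,k)$. Each of the two ratios has geometric mean one, so

$$\mathcal LF\ge3\|\nabla^3u\|^2-\|A\|^2/\tau.$$

Multiply by $\chi_R^2$ and integrate by parts. Since $A$ is bounded, $|\nabla F|=O(\|\nabla^3u\|)$. Hence $y_R^2=\int\chi_R^2\|\nabla^3u\|^2d\nu$ satisfies $3y_R^2\le\|A\|_2^2/\tau+O(y_R/R)$. Letting $R\to\infty$ gives

$$\|\nabla^3u\|_2^2\le\frac{\|A\|_2^2}{3\tau}.\tag{4}$$

For a smooth compactly supported vector field $v$, integration by parts gives

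$$\int(\operatorname{div}v-\langle\nabla Q,v\rangle)^2d\nu=\int\big[\operatorname{tr}((\nabla v)^2)+\langle\nabla^2Q\,v,v\rangle\big]d\nu.$$

Therefore every Lipschitz function $w$ satisfies

$$\int\langle v,\nabla w\rangle\,d\nu\le\|w\|_2\big(\|\nabla v\|_2^2+\|v\|_2^2/\tau\big)^{1/2}.$$

Ordinary cutoffs extend this to smooth bounded $v$ with $\nabla v\in L^2(\nu)$. Apply it to each row $v$ of $A$ and the corresponding component $w$ of $T-g$. Summing and using (4), we obtain

$$\|A\|_2^2-\int\langle A,\nabla g\rangle\,d\nu\le\|T-g\|_2\,\frac2{\sqrt{3\tau}}\,\|A\|_2.$$

Since $\|\nabla g\|\le\sqrt l/L$ almost everywhere, the lemma follows. ∎

**Lemma A.2.** *Let $\nu,\tilde\nu$ be $\tau$-smoothed, with $D(\tilde\nu\|\nu)<\infty$. Let $A,\tilde A$ be the Jacobians of their Brenier maps to $p$. Then*

$$\int\operatorname{tr}(\tilde A-A)\,d\tilde\nu\le\|\tilde A\|_{L^2(\tilde\nu)}\sqrt{2D(\tilde\nu\|\nu)}.$$

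*Proof.* Put $K=\tilde A^{-1/2}A\tilde A^{-1/2}$. The two Monge–Ampère equations and the convexity of $V$ give

$$\log\frac{\tilde\nu}\nu=V(T)-V(\tilde T)-\log\det K\ge(\operatorname{tr}K-l-\log\det K)-\tilde{\mathcal L}(u-\tilde u).$$

Multiply by $\chi(\tilde T/R)$ and integrate against $\tilde\nu$. The last term contributes $O(R^{-1}\int|T-\tilde T|\,d\tilde\nu)$, which tends to zero. Since $x-1-\log x\ge\frac12(1-x)_+^2$, Fatou's lemma gives

$$\int\|(I-K)_+\|^2d\tilde\nu\le2D(\tilde\nu\|\nu).$$

Finally, $\operatorname{tr}(\tilde A-A)=\operatorname{tr}(\tilde A(I-K))\le\|\tilde A\|\,\|(I-K)_+\|$. Apply Cauchy–Schwarz. ∎

*Proof of Proposition 3.5.* Put $Y=f(Z)$, $\psi=\phi^*$ and $g=\nabla\psi$. The map $g$ is $1/L$-Lipschitz, $g(Y)=Z$, and strong convexity gives

$$\phi(z)+\psi(x)-\langle z,x\rangle\ge\tfrac L2|z-g(x)|^2.\tag{5}$$

The moment assumption makes $\phi(Z)$ and $\psi(Y)$ integrable.

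**Step 1: interpolation.** Let $G$ be a standard Gaussian independent of $(Z,W)$. Set

$$\tau_s=s(1-s),\qquad X_s=Y+sW+\sqrt{\tau_s}\,G.$$

Then $X_s-Y\sim N(0,sI)$ is independent of $Z$. Let $\mu_s$ be the law of $X_s$, and let $\mu_s^S$ be its conditional law given $S$. For $0<s<1$, all these laws are $\tau_s$-smoothed.

Let $\mathcal T(\mu)$ be the largest expected inner product over couplings of $\mu$ and $p$. Define

$$J(s)=\mathcal T(\mu_s)-\mathbb E\,\mathcal T(\mu_s^S).$$

The functional $\mathcal T$ is Lipschitz in the quadratic Wasserstein distance, so $J$ is absolutely continuous. Independence of $S$ and $X$ gives $J(1)=0$.

Let $\zeta_s\sim p$ be optimally coupled with $X_s$. Let $\tilde\zeta_s$ be optimally coupled with $X_s$ conditionally on $S$, with conditional law $p$. For $0<s<1$, these variables are the images of $X_s$ under Brenier maps. Denote the Jacobians by $A_s$ and $A_s^S$.

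**Step 2: distance to $g$.** We have

$$\mathcal T(\mu_s)\ge\mathbb E\langle Z,X_s\rangle=\mathbb E\phi(Z)+\mathbb E\psi(Y),\qquad\mathbb E\psi(X_s)\le\mathbb E\psi(Y)+\frac{sl}{2L}.$$

Taking expectations in (5) therefore yields

$$\|\zeta_s-g(X_s)\|_2^2\le\frac{sl}{L^2},\qquad\|\tilde\zeta_s-g(X_s)\|_2^2\le\frac{sl}{L^2}+\frac{2J(s)}L.\tag{6}$$

Put $J_*=\max_sJ(s)\ge0$ and $r^2=l/L^2+2J_*/L$. Both norms in (6) are at most $r$. At $s=0$, the independence of $\tilde\zeta_0$ and $S$ gives

$$\mathbb E|\mathbb E[Z\mid S]-\mathbb EZ|^2\le\|Z-\tilde\zeta_0\|_2^2\le2J_*/L.\tag{7}$$

**Step 3: differentiation.** We have $\mathcal T(\mu_{s'})\ge\mathbb E\langle\zeta_s,X_{s'}\rangle$, with equality at $s'=s$. The same holds conditionally on $S$. Thus, for almost every $s$,

$$-J'(s)=\mathbb E\langle\tilde\zeta_s-\zeta_s,\dot X_s\rangle,\qquad\dot X_s=\frac{X-X_s}{1-s}+\frac G{2\sqrt{\tau_s}}.$$

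Put $b_s=\mathbb E[(X-X_s)/(1-s)\mid Z,S,X_s]$. Gaussian integration by parts in $G$ gives

$$-J'(s)=\mathbb E\langle\tilde\zeta_s-\zeta_s,b_s\rangle+\tfrac12\mathbb E\operatorname{tr}(A_s^S-A_s)(X_s).\tag{8}$$

Given $(Z,S)$, the law of $W$ has divergence $-\log\mathbb P(S\mid Z)$ from $N(0,I)$. By (3),

$$\int_0^1\|b_s\|_2^2\,ds=2H(S\mid Z)\le2H(S).$$

The first term of (8) is at most $2r\|b_s\|_2$. For the second, apply Lemmas A.1 and A.2 to each value of $S$. Cauchy–Schwarz and $\mathbb ED(\mu_s^S\|\mu_s)=I(S;X_s)\le H(S)$ give

$$\mathbb E\operatorname{tr}(A_s^S-A_s)(X_s)\le r\Big(1+\frac2{\sqrt{3\tau_s}}\Big)\sqrt{2H(S)}.$$

**Step 4: conclusion.** Integrate (8) from any $s$ to $1$, using $\int_0^1\tau_s^{-1/2}ds=\pi$. We get

$$2J_*\le2\Big(\frac52+\frac\pi{\sqrt3}\Big)r\sqrt{2H(S)}\le13\,r\sqrt{H(S)}.$$

The definition of $r$ now implies $r\le(\sqrt l+13\sqrt{H(S)})/L$. Substituting into (7) proves the proposition. ∎

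### A.2 Proof of Theorem 3.4

Let $Z_1,\dots,Z_d$ be the coordinates of $Z_E$ in an orthonormal basis. Let $m_j$ be the conditional median of $Z_j$ given $(X,Z_1,\dots,Z_{j-1})$. Put

$$S_j=\operatorname{sign}(Z_j-m_j),\qquad\delta_j=\mathbb E|Z_j-m_j|.$$

The conditional laws have densities, so $S_j$ is a fair sign given $(X,Z_1,\dots,Z_{j-1})$. Hence $S=(S_j)_j$ is uniform on $\{\pm1\}^d$ and independent of $X$. Moreover, $\mathbb E[S_jZ_j]=\delta_j$.

Cauchy–Schwarz, Proposition 3.5 and $d\le l$ give

$$\sum_j\delta_j^2\le\mathbb E|\mathbb E[Z\mid S]-\mathbb EZ|^2\le\frac{13\sqrt{ld\log2}+169\,d\log2}{L^2}\le\frac{128\sqrt{ld}}{L^2}.$$

The case $d=1$ is the claim about the median.

A real variable of mean absolute value $\delta$ has entropy at most $\log(2e\delta)$. The chain rule and concavity therefore give

$$h(Z_E\mid X)\le\sum_j\log(2e\delta_j)\le d\log\frac{2e\sqrt{128}\,(l/d)^{1/4}}L.$$

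Finally, $2e\sqrt{128}<62$. ∎

### A.3 Proof of Lemma 4.1

Put $a=Lr$. It suffices to bound $h(X_0)-h(X_0\mid Z_0,X')$.

We have $\mathbb E(|X_0|-a)_+\le\mathbb E|2LZ_0+W_0|\le2L$. Comparison with the density proportional to $\exp(-(|x|-a)_+/(\theta a))$ gives

$$h(X_0)\le\log(2a)+\log(1+\theta)+\frac2{\theta r}.$$

With $\theta=\max\{r^{-1},r^{-1/2}\}$, the last two terms total at most $\log(1+1/r)+3\min\{1,r^{-1/2}\}$.

Given $Z_0$, the possible means $x_u$ of $X_0$, indexed by $u\in\mathcal U_M$, have spacing $\delta=2a|\cos(Z_0/r)|/M$. Hence $\sum_u\varphi(x-x_u)\le1/\delta+\varphi(0)$ for all $x$. Predicting $U$ with probabilities proportional to $\varphi(X_0-x_u)$ shows that

$$H(U\mid X_0,Z_0,X')\le h(W_0)-\mathbb E\log\delta+a/M.$$

It follows that

$$\begin{aligned}h(X_0\mid Z_0,X')&=H(U\mid Z_0,X')+h(W_0)-H(U\mid X_0,Z_0,X')\\&\ge H(U\mid Z_0,X')+\log\frac{2a}M+\mathbb E\log|\cos(Z_0/r)|-\frac aM.\end{aligned}$$

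It remains to check that $-\mathbb E\log|\cos(Z_0/r)|\le C\min\{1,1/r\}$. For $r\le1$, the density of $Z_0/r$ modulo $\pi$ is bounded by $C$. For $r\ge1$, the density of $Z_0/r$ at $y$ is at most $C/(ry^2)$, and $y^{-2}\log|\cos y|$ is integrable on $\mathbb R$. ∎

### A.4 Proof of Lemma 4.2

**Step 1: small cubes.** Tile $\mathbb R^k$ by cubes of half-side $\varrho=\eta/(2L)$. Call coordinate $j$ *good* for a cube if the $j$th side meets $[-1,1]$. Since $\mathbb P(|Z_j|\le1)>2/3$, Chebyshev's inequality shows that $Z$ lies in a cube with at least $k/2$ good coordinates, except with probability $C/k$. Choose a finite family of such cubes with total probability at least $1-C\eta$.

Condition on one of these cubes, with center $a$. On the good coordinates, put $\xi_j=(Z_j-a_j)/\varrho$. These variables are independent. For small $\eta_0$, their densities $\rho_j$ on $[-1,1]$ satisfy $\max\rho_j\le2\min\rho_j$.

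We will construct $\frac12$-strongly convex functions $F_\pm$ of $\xi$ and set

$$\phi_{a,\pm}(z)=2L\varrho^2F_\pm(\xi)+\frac L2\sum_{j\text{ not good}}z_j^2.$$

These functions are $L$-strongly convex. The good coordinates of their gradients are $\eta\nabla F_\pm$. The other coordinates are conditionally independent of the good ones and can be ignored.

**Step 2: two potentials.** For $v=\pm1$, let $\pi(v\mid x)=e^{vx}/(2\cosh x)$. This exceeds $1/9$ on $[-1,1]$. Draw $v_j$ from $\pi(\cdot\mid\xi_j)$, and let $T_j$ be the increasing map from the law of $\xi_j$ to the law of $\xi_j+v_j$.

The latter law has density $\rho_j(y-v)\pi(v\mid y-v)$ on $[-2,2]$, where $v=\operatorname{sign}y$. Thus $\frac12\le T_j'\le18$ and $T_j(1)=2$. Extend $T_j$ to $\mathbb R$ with slope one.

Let $\Psi_j'=T_j$, and choose the additive constant so that

$$\Delta_j(x)=\tfrac12x^2+\log(2\cosh x)-\Psi_j(x)$$

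has mean zero under $\rho_j$. On $[-1,1]$ we have $|\Delta_j|\le8$ and $|\Delta_j''|\le18$, while $\Delta_j'(1)=\tanh1-1<-0.2$. Hence $\operatorname{Var}\Delta_j(\xi_j)\ge c$.

Take independent standard Gumbel variables $\gamma_v$, indexed by sign vectors $v$ on the good coordinates. Define

$$F_+(\xi)=\tfrac12|\xi|^2+\max_v\{\langle v,\xi\rangle+\gamma_v\},\qquad F_-(\xi)=\sum_j\Psi_j(\xi_j).$$

For fixed $\xi$, the maximizer $v(\xi)$ has law $\pi(v\mid\xi)=\prod_j\pi(v_j\mid\xi_j)$. Moreover,

$$F_+(\xi)-F_-(\xi)=\Sigma+\Gamma,\qquad\Sigma=\sum_j\Delta_j(\xi_j),$$

where $\Gamma$ is standard Gumbel for every fixed $\xi$.

**Step 3: the gap.** Let $\mathcal B=\{|\Sigma|\le|\Gamma|+2\eta\sqrt k\}$. By the Berry–Esseen theorem, its probability, averaged over $\gamma$, is at most $C(\eta+k^{-1/2})\le C\eta$. Outside $\mathcal B$,

$$|\phi_{a,+}-\phi_{a,-}|>\eta^3\sqrt k/L,$$

and the sign of this difference is $\operatorname{sign}\Sigma$.

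**Step 4: hiding on average.** Define the subprobability densities

$$p_\pm(x)=\mathbb E_\xi\big[\mathbf 1_{\{\pm\Sigma>0\}}\,\varphi(x-\eta\nabla F_\pm(\xi))\big],\qquad\bar p_+=\mathbb E_\gamma p_+.$$

The best probability of guessing $\operatorname{sign}\Sigma$ from $\eta\nabla F_{\operatorname{sign}\Sigma}(\xi)+W$ is $\frac12+\frac12\|p_+-p_-\|_1$.

Consider two product experiments. The first observes $O_j=\eta(\xi_j+v_j)+W_j$, and the second observes $O_j=\eta T_j(\xi_j)+W_j$. By the choice of $T_j$, their observations have the same density $q$. Writing $\mathbb P_+$ and $\mathbb P_-$ for their laws,

$$\bar p_+(x)=q(x)\,\mathbb P_+(\Sigma>0\mid O=x),\qquad p_-(x)=q(x)\,\mathbb P_-(\Sigma<0\mid O=x).$$

In either experiment, $I(\xi_j;O_j)\le2\eta^2$. By Pinsker's inequality, the independent centered variables $m_j=\mathbb E[\Delta_j\mid O_j]$ satisfy $\mathbb Em_j^2\le C\eta^2$. Hence $\mathbb E|\sum_jm_j|\le C\eta\sqrt k$.

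For small $\eta_0$, the bounded independent variables $\operatorname{Var}(\Delta_j\mid O_j)$ have means at least $c$. Their sum is thus at least $ck$, except with probability $C/k$. The Berry–Esseen theorem, applied conditionally on $O$, gives

$$\mathbb E_\pm\big|\mathbb P_\pm(\Sigma>0\mid O)-\tfrac12\big|\le C\eta.$$

Therefore $\|\bar p_+-p_-\|_1\le C\eta$.

**Step 5: fixing the Gumbel variables.** Work in the Hilbert space $\mathcal H=L^2(dx/\varphi)$, whose norm dominates the $L^1$ norm. On the cube, $|\eta\nabla F_+|^2\le4\eta^2k$, so

$$\|\varphi(\cdot-\eta\nabla F_+)\|_{\mathcal H}\le e^{2\eta^2k}.$$

Let $w_v=\mathbb P_\xi(v(\xi)=v)$. Resampling $\gamma_v$ changes the maximizer only on the larger of the old and new cells of $v$. It therefore changes $p_+$ by at most $2e^{2\eta^2k}\max\{w_v,w_v'\}$ in $\mathcal H$, where $w_v'$ is the new mass. The Efron–Stein inequality gives

$$\mathbb E_\gamma\|p_+-\bar p_+\|_{\mathcal H}^2\le4e^{4\eta^2k}\sum_v\mathbb E_\gamma w_v^2.$$

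Let $\xi'$ be an independent copy of $\xi$. Given $(\xi,\xi')$, the event $v(\xi)=v(\xi')=v$ has probability at most $\sqrt{\pi(v\mid\xi)\pi(v\mid\xi')}$. Thus

$$\sum_v\mathbb E_\gamma w_v^2\le\prod_j\Big(1-\sum_{v=\pm1}\operatorname{Var}\sqrt{\pi(v\mid\xi_j)}\Big)\le e^{-ck}.$$

For small $\eta_0$, it follows that $\mathbb E_\gamma\|p_+-\bar p_+\|_1\le2e^{-ck/4}\le C\eta$. We can therefore fix $\gamma$ so that $\mathbb P_\xi(\mathcal B)+\|p_+-p_-\|_1\le C\eta$. This proves (a) and (b) conditionally on the cube.

**Step 6: gluing.** Taking the maximum over the finitely many centers, set

$$\phi_\pm(z)=\max_a\big\{K(\langle a,z\rangle-\tfrac12|a|^2)+\phi_{a,\pm}(z)\big\}.$$

Both functions are $L$-strongly convex, with gradients of at most linear growth. For large $K$, outside an event of probability $C\eta$, both maxima are attained only at the center $a$ of the cube containing $Z$.

On the remaining event, $\phi_+-\phi_-=\phi_{a,+}-\phi_{a,-}$, and the observation is $Ka$ plus the local observation. Revealing $a$ can only help a guesser. Hence (a) and (b) follow from their conditional versions. ∎

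### A.5 Proof of Proposition 4.3

Choose

$$\eta=\eta_0\min\{1,\lambda^{1/3}\},\qquad r=\frac{\eta^{3/2}m^{1/4}}{2L},\qquad N=\lfloor\tfrac12\log_2m\rfloor,\qquad M=2^N.$$

For $b=1,\dots,N$, put $\eta_b=2^{-b/6}\eta$ and $k_b=\lfloor2^{-b}m\rfloor$. Since $\lambda\ge m^{-1/4}$,

$$k_b\eta_b^2\ge\tfrac12\eta^2m^{1/3}\ge\tfrac12\eta_0^2m^{1/6}\ge1\qquad(m\ge m_0).$$

Take disjoint groups $z^{(b)}$ of $k_b$ auxiliary coordinates, and let $\phi_{b,\pm}$ be given by Lemma 4.2 with parameters $(\eta_b,k_b)$. Define

$$\phi(z)=Lz_0^2+\sum_{b=1}^N\max_\pm\big\{\phi_{b,\pm}(z^{(b)})\pm2^{-b}Lr^2\sin(z_0/r)\big\},$$

and add $Lz_j^2/2$ for each unused coordinate. For every choice of signs, the sine terms have total second derivative at least $-L$. Thus $\phi$ is a maximum of $L$-strongly convex functions.

Let $\kappa_b$ be the maximizing sign in group $b$. The output $X_0$ has the form in Lemma 4.1, with $U=\sum_b2^{-b}\kappa_b\in\mathcal U_M$. Let $X'$ consist of the other outputs.

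Put $\kappa_b^0=\operatorname{sign}(\phi_{b,+}-\phi_{b,-})(Z^{(b)})$. Since $2^{1-b}Lr^2\le\eta_b^3\sqrt{k_b}/L$, Lemma 4.2(a) gives $\mathbb P(\kappa_b\ne\kappa_b^0)\le C\eta_b$. The binary entropy of $x$ is at most $2\sqrt x$, so

$$I(Z_0;X')\le I(Z_0;\kappa\mid Z',W')\le\sum_bH(\kappa_b\kappa_b^0)\le C\sqrt\eta.$$

Outside an event of probability $C\eta_b$, the pair $(\kappa_b,X^{(b)})$ equals the pair in Lemma 4.2(b), which is independent of $Z_0$. Hence $\kappa_b$ cannot be guessed from $(Z_0,X^{(b)})$ with probability above $\frac12+C\eta_b$.

Binary entropy is at least $2\log2\cdot\min\{x,1-x\}$, so $H(\kappa_b\mid Z_0,X^{(b)})\ge\log2-C\eta_b$. The groups are independent given $Z_0$. Summing over them gives

$$\log M-H(U\mid Z_0,X')\le C\eta.$$

Finally, $Lr/M\le m^{-1/4}\le\min\{1,\lambda\}$ and $1/r=2\eta_0^{-3/2}\max\{\lambda,\sqrt\lambda\}$. Lemma 4.1 completes the proof. ∎

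### A.6 Proof of Proposition 4.4

Put $\Lambda=2L$, $\rho=\sqrt m/(20\Lambda)$, $r=\rho/20$ and $M=m$. Let $\mathcal N$ be a maximal $\rho$-separated subset of $\mathbb R^m$. The nearest point $a(z')\in\mathcal N$ satisfies $|a(z')-z'|\le\rho$. The potential

$$\phi_1(z)=\tfrac12|z|^2+\max_{a\in\mathcal N}\{\langle a,z'\rangle-\tfrac12|a|^2\}$$

is $1$-strongly convex, with gradient $(z_0,z'+a(z'))$ almost everywhere.

Let $K_a$ be the closed Voronoi cell of $a$, translated by $a$. These sets are convex. They are at mutual distance at least $\rho$, because $\langle z'-\tilde z',a-\tilde a\rangle\ge0$ for points $z',\tilde z'$ in the cells of $a,\tilde a$.

For labels $u_a\in\mathcal U_M$, define

$$\beta(y')=\sum_au_a\Big(1-\frac{4\operatorname{dist}(y',K_a)^2}{\rho^2}\Big)_+^2,\qquad\phi_2(y)=|y|^2+r^2\sin(y_0/r)\,\beta(y').$$

The supports of the summands have disjoint interiors. The squared distance to a convex set has a $2$-Lipschitz gradient. Therefore $|\beta|\le1$, $|\nabla\beta|\le8/\rho$, and $\nabla\beta$ is $48/\rho^2$-Lipschitz.

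The Hessian of the last term of $\phi_2$ thus has operator norm at most $1+8r/\rho=1.4$. So $\phi_2$ is $\frac12$-strongly convex. Take

$$f^{(1)}=L_1\nabla\phi_1,\qquad f^{(2)}(y)=\Lambda\nabla\phi_2(y/L_1).$$

These maps have the required constants. On $K_a$ we have $\beta=u_a$ and $\nabla\beta=0$, so

$$X_0=2\Lambda Z_0+\Lambda r\cos(Z_0/r)\,u_{a(Z')}+W_0,\qquad X'=2\Lambda(Z'+a(Z'))+W'.$$

We next show that $X'$ does not reveal the cell. Compare it with the observation $4\Lambda Z'+W'$. The conditional means differ by at most $\sqrt m/10$, so the likelihood ratio of the joint laws has second moment at most $e^{m/100}$.

In the comparison model, the posterior density of $Z'$ is at most $(17\Lambda^2/2\pi)^{m/2}$. A ball of radius $\rho$ has volume at most $(2\pi e\rho^2/m)^{m/2}$. By Cauchy–Schwarz, every estimator $\hat a$ satisfies

$$\mathbb P(\hat a(X')=a(Z'))\le e^{m/200}(17e/400)^{m/4}\le e^{-m/2}.$$

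In particular, $\mathbb E\sum_a\mathbb P(a\mid X')^2\le e^{-m/2}$.

Choose the labels independently and uniformly, and put $U=u_{a(Z')}$. The output $X'$ does not depend on the labels. Averaging over them,

$$\mathbb E_{\text{labels}}\big[\log M-H(U\mid X')\big]\le\mathbb E\Big[M\sum_u\mathbb P(U=u\mid X')^2-1\Big]\le me^{-m/2}.$$

Fix labels that satisfy this bound. The pair $(U,X')$ is independent of $Z_0$. Apply Lemma 4.1 with $\Lambda$ in place of $L$. We have $1/r=800\lambda$, and the remaining errors total at most $C/\sqrt m\le C\min\{1,\lambda\}$. ∎

### A.7 Proof of Theorem 3.2 and Corollary 3.3

**Lower bounds.** For $k=1$, combine Theorem 3.4 with $h(Z_E)=\frac d2\log(2\pi e)$ and $62/\sqrt{2\pi e}<16$.

For $k=2$, the map $y\mapsto Bf^{(2)}(B^\top y)$ is the gradient of an $L_2$-strongly convex function on $\mathbb R^l$. Thus $Bf:\mathbb R^l\to\mathbb R^l$ is $L$-inverse Lipschitz, which is the only property we use. Its inverse has a $1/L$-Lipschitz extension $g$ by Kirszbraun's theorem. Hence

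$$\mathbb E|Z-g(BX)|^2\le l/L^2.\tag{9}$$

Gaussian maximum entropy gives $h(Z_E\mid X)\le\frac d2\log\frac{2\pi el}{dL^2}$. This is equivalent to $I(Z_E;X)\ge d\log\lambda_2$.

**Upper bounds.** Put $m=\lfloor l/d\rfloor-1$. If $m<m_0$, the linear decoder $LB^\top z$ suffices, since its information per dimension is $\frac12\log(1+L^2)\le\log(1+C\lambda_k)$.

Otherwise $m\ge l/(3d)$. Take $d$ independent copies of the decoder in Proposition 4.3 or 4.4, with quadratic potentials on all remaining coordinates. If $t>l$, the padded outputs contain only noise. Let $E$ be spanned by the $d$ masked coordinates. Mutual information adds over the blocks, which gives the stated bound.

To obtain smooth decoders, convolve the potentials with compactly supported mollifiers. This preserves strong convexity. The decoders converge in $L^2(p)$ by dominated convergence, because the gradients have linear growth and $f^{(2)}$ is Lipschitz.

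Polyanskiy and Wu (2016, Propositions 1 and 2) show that, for $Y,Y'$ independent of $W$,

$$|h(Y+W)-h(Y'+W)|\le C_t(1+\|Y\|_2+\|Y'\|_2)\,\|Y-Y'\|_2,$$

where $C_t$ depends only on the dimension. Apply this both unconditionally and given $Z_E$. It shows that $I(Z_E;X)=h(X)-h(X\mid Z_E)$ converges under mollification. Enlarging $C$ proves the theorem.

**The corollary.** Part 1 follows by solving the two inequalities of Theorem 3.2 for $d$. In part 2, inactive units exist by Theorem 3.2 with $d=1$ and by (2). The guarantee for $\mathcal F_2(L)$ follows from (9), which gives $\operatorname{Act}(e)\ge1-l/L^2$.

For $\mathcal F_1(L)$ with $L\ge100\,l^{1/4}$, Theorem 3.4 bounds the mean absolute error of the posterior median by $0.12$. The posterior mean has at most twice that error. Therefore

$$\sqrt{\operatorname{Act}(e)}\ge\mathbb E\big|\mathbb E[\langle e,Z\rangle\mid X]\big|\ge\sqrt{2/\pi}-0.24>\tfrac12.\qquad∎$$
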